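# OPTIMAL ORDERS OF DISCRETIZATION UNDER A GENERAL CONVEX CONTROL CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a smooth, coercive optimal control problem with a continuous optimal control, we study the accuracy of the state and costate computed from $N$ minimizations over the control set, in the worst case over the convex sets near a given one. Suppose the optimal control moves along a smooth, positively curved, strictly active part of the boundary. If three or more controls act independently there, no deterministic method improves on Euler's order $1/N$. With two controls the optimal order is $1/N^2$, and it is attained by a scheme that needs no regularity of the boundary.

## 1. Introduction.

In this paper we ask whether the first-order accuracy of Euler's method can be improved when the control set is only known to be convex. Hager and Dontchev [6], [2] show, under coercivity, that Euler's method with mesh spacing $h$ has error $O(h)$ if the optimal control has bounded variation. Their control set is any closed convex set. Dontchev, Hager, and Veliov [3] obtain $O(h^2)$ for a class of Runge–Kutta schemes, provided the *derivative* of the optimal control has bounded variation. The rates of Hager [5] for Runge–Kutta schemes, and of Hager *et al.* [7] for collocation, also depend on the smoothness of the solution. Convexity does not supply this smoothness: the derivative of the optimal control involves the curvature of the boundary, which may be merely measurable. For box constraints in a parabolic problem, von Daniels, Hinze, and Vierling [1] reach second order by leaving the control undiscretized, so that a projection is used at a continuum of times.

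We count the uses of the control set and determine the best possible order. We assume throughout that the data are $C^3$, that a reference optimal control is continuous, and that coercivity holds for all control variations.

* With two controls, a midpoint scheme with one projection per step and a nonlinear weight is second-order accurate, uniformly over all closed convex sets near the reference set. The boundary value problem can be solved to this accuracy with $O(N)$ projections (Theorem 2). Thus, in the plane, second order does not require the variation hypothesis of [3].
* Suppose the reference control moves along a smooth, positively curved, strictly active part of the boundary. Then no deterministic method using $N$ minimizations over the set has worst-case error $o(N^{-2})$. If three or more controls act independently there, none has error $o(N^{-1})$ (Theorems 3 and 4). The unfavorable set depends on the method and on $N$.

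The weight in our scheme enforces a discrete chain rule, as in the discrete gradient methods of Gonzalez [4]. The main new ingredient is an inequality showing that, in the plane, the resulting local errors are bounded by the terms of a telescoping sum. It is classical that planar convex curves can be approximated within $O(N^{-2})$ by $N$ segments (see Rote [9]). That fact alone gives only first order here, since minimizers depend on the set with Hölder exponent $1/2$. The lower bounds adapt Bakhvalov's method of hiding bumps between sample points (see Novak [8]).

## 2. Geometric result.

This section estimates the mean of the projection of a segment onto a planar convex set. Let $\angle(v,w)\in[0,\pi]$ be the angle between two vectors, taken to be $\pi/2$ if either vector is zero.

Let $U\subset\mathbb R^2$ be nonempty, closed and convex, and let $P$ be the Euclidean projection onto $U$. Given $q_0,q_1\in\mathbb R^2$, put
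$$e=q_1-q_0,\qquad u_j=P(q_j),\qquad \nu_j=q_j-u_j,\qquad d=u_1-u_0 .$$
Define $\theta=1/2$ if $d=0$, and otherwise
$$\theta=\frac{\nu_1\cdot d+\frac12|d|^2}{(\nu_1-\nu_0)\cdot d+|d|^2}. \tag{1}$$
Since $\nu_1\cdot d\ge0\ge\nu_0\cdot d$, we have $0<\theta<1$.

THEOREM 1. *For all $q_0$ and $q_1$,*
$$\Big|\int_0^1P(q_0+se)\,ds-(u_0+\theta d)\Big|\le 2|e|\,\big(\angle(e,\nu_0)-\angle(e,\nu_1)\big). \tag{2}$$

*Proof.* We may assume $e\ne0$. Let $\delta$ be the vector inside the norm in (2). The function
$$\varphi(q)=\tfrac12|q|^2-\tfrac12\operatorname{dist}(q,U)^2=q\cdot P(q)-\tfrac12|P(q)|^2$$
has gradient $P$. The denominator in (1) is $e\cdot d$. Therefore
$$e\cdot\int_0^1P(q_0+se)\,ds=\varphi(q_1)-\varphi(q_0)=e\cdot u_0+\nu_1\cdot d+\tfrac12|d|^2=e\cdot(u_0+\theta d).$$
Hence $\delta\perp e$.

Put
$$u(s)=P(q_0+se),\quad \nu(s)=q_0+se-u(s),\quad \beta(s)=\angle(e,\nu(s)),\quad \Delta=\beta(0)-\beta(1).$$
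Note that $\delta$ is the difference of two points in the convex hull of the curve $u([0,1])$. The distance $D(s)=|\nu(s)|$ is convex in $s$, and $D'(s)=|e|\cos\beta(s)$ wherever $D(s)>0$.

Suppose first that $D$ vanishes somewhere on $[0,1]$. If $D(1)>0$, convexity gives
$$D(1)\le D'(1)=|e|\cos\beta(1)\le|e|\,(\pi/2-\beta(1)).$$
If $D(1)=0$, the outer terms are both zero. In the same way $D(0)\le|e|(\beta(0)-\pi/2)$. Thus $D(s)\le D(0)+D(1)\le|e|\Delta$ for all $s$. The curve and its convex hull then lie within $|e|\Delta$ of the line through $q_0$ and $q_1$. Since $\delta\perp e$, (2) follows.

Suppose now that $D>0$ on $[0,1]$. The unit normal $\hat\nu=\nu/|\nu|$ is continuous, and $\beta$ is nonincreasing because $D$ is convex. The set where $0<\beta<\pi$ is therefore an interval, on which $\hat\nu$ stays on one side of the line $\mathbb Re$. It follows that
$$|\hat\nu(s)-\hat\nu(s')|\le|\beta(s)-\beta(s')|\le\Delta\qquad\text{for all } s,s'.$$

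The curve $u$ is Lipschitz continuous. The function $s'\mapsto u(s')\cdot\hat\nu(s)$ is maximal at $s'=s$, so $u'\perp\hat\nu$ almost everywhere. The projection inequality $|P(q)-P(q')|^2\le(P(q)-P(q'))\cdot(q-q')$ then gives
$$|u'|^2\le u'\cdot e\le|u'|\,|e|\sin\beta .$$
Let $s_*$ maximize $\sin\beta$, and call the maximum $b$. Then $|u(s)-u(s_*)|\le b|e|$. If $b=0$, the curve is constant and $\delta=0$. Otherwise we use $(u(s)-u(s_*))\cdot\hat\nu(s)\ge0$ to obtain
$$0\ge(u(s)-u(s_*))\cdot\hat\nu(s_*)\ge(u(s)-u(s_*))\cdot(\hat\nu(s_*)-\hat\nu(s))\ge-b|e|\Delta .$$
The outer bounds extend to the convex hull of the curve, so $|\delta\cdot\hat\nu(s_*)|\le b|e|\Delta$. In the plane, $\delta\perp e$ implies $|\delta\cdot\hat\nu(s_*)|=b|\delta|$. Hence $|\delta|\le|e|\Delta$. ∎

## 3. The control problem.

Let $I=[0,1]$ and $m\ge2$. For a nonempty closed convex set $U\subset\mathbb R^m$, consider
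$$\begin{aligned}&\text{minimize } J(u)=\int_I g(x(t),u(t))\,dt\\ &\text{subject to } \dot x=f(x,u),\quad u(t)\in U \text{ a.e.},\quad x(0)=a,\quad u\in L^\infty,\end{aligned} \tag{3}$$
where $f:\mathbb R^{n+m}\to\mathbb R^n$ and $g:\mathbb R^{n+m}\to\mathbb R$ are $C^3$. Write $z=(x,\lambda)$, and define
$$H(z,u)=g(x,u)+\lambda^Tf(x,u),\qquad F=(H_\lambda,-H_x).$$
Gradients are column vectors. We call $(z,u)$ *stationary* for $U$ if $u\in U$ and $H_u(z,u)\cdot(v-u)\ge0$ for all $v\in U$. The first-order conditions for (3) are
$$\dot z=F(z,u),\qquad (z(t),u(t))\text{ stationary},\qquad x(0)=a,\qquad\lambda(1)=0. \tag{4}$$

Fix a reference set $U^*$ and a solution $(z^*,u^*)$ of (4) for $U^*$, with $u^*$ continuous. Let $A,B,Q,S,R$ denote $f_x,f_u,H_{xx},H_{xu},H_{uu}$ along this solution. We assume that for some $\alpha>0$ the eigenvalues of $R(t)$ are at least $\alpha$, and that
$$\int_I y^TQy+2y^TSv+v^TRv\,dt\ge\alpha\|v\|_{L^2}^2\quad\text{whenever } v\in L^2,\ \dot y=Ay+Bv,\ y(0)=0. \tag{5}$$
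When $U^*$ has interior points, this is the continuous counterpart of the coercivity assumption in [6]. These hypotheses remain in force for the rest of the paper.

Let $\mathcal U$ be the family of closed convex sets whose Hausdorff distance $d_H(U,U^*)$ is at most $\eta$. The generic constant $c$, and the constants in $O(\cdot)$, are independent of $U\in\mathcal U$, of the mesh, and of the initial costate $p$ below. Put $p^*=\lambda^*(0)$ and
$$\mathcal T_r(t)=\{(z,u):|z-z^*(t)|\le r,\ |u-u^*(t)|\le r\}.$$
The following lemma is a version of the stability theory in [2]. We include a proof because we need uniformity in $U$.

LEMMA 1. *There are positive constants $r$, $r_1\le r$, $\sigma$ and $\gamma$ such that the following hold for all sufficiently small $\eta$ and every $U\in\mathcal U$.*

(a) *The eigenvalues of $H_{uu}$ are at least $\alpha/2$ on $\mathcal T_{2r}(t)$. Any two stationary pairs in $\mathcal T_{2r}(t)$ satisfy $|u-u'|\le c|z-z'|$.*

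(b) *If $|z-z^*(t)|\le r_1$, exactly one $u=\kappa_U(t,z)$ makes $(z,u)$ a stationary pair in $\mathcal T_r(t)$. The function $\kappa_U$ is continuous, and*
$$|\kappa_U(t,z)-u^*(t)|\le c\big(|z-z^*(t)|+d_H(U,U^*)^{1/2}\big). \tag{6}$$

(c) *If $|p-p^*|\le\sigma$, the equation*
$$\dot z=F(z,\kappa_U(t,z)) \tag{7}$$
*has a unique solution $z(\cdot\,;p)$ on $I$ with initial value $(a,p)$. This solution stays within $r_1/2$ of $z^*$. For any two such vectors $p,p'$,*
$$\|z(\cdot\,;p)-z(\cdot\,;p')\|_{L^\infty}\le\gamma\min\big\{|p-p'|,\ |\lambda(1;p)-\lambda(1;p')|\big\}. \tag{8}$$

(d) *Exactly one $p=p_U$ in this ball satisfies $\lambda(1;p)=0$. Let $(z_U,u_U)$ be the resulting solution of* (4). *Then $u_U$ is the unique minimizer of* (3) *among the feasible controls with $\|u-u^*\|_{L^\infty}\le r$.*

*Proof.* In this proof $c$ is also independent of small $r$. The first assertion of (a) follows from continuity. The second follows by adding the two variational inequalities.

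For (b), let $u$ minimize $H(z,\cdot)$ over the points of $U$ within $r$ of $u^*(t)$. Test its variational inequality with the point of $U$ nearest to $u^*(t)$. Test the inequality for $u^*(t)$ with the point of $U^*$ nearest to $u$. Adding, we get
$$\big(H_u(z,u)-H_u(z^*(t),u^*(t))\big)\cdot(u-u^*(t))\le c\,d_H(U,U^*).$$
Strong convexity now gives (6). For small $r_1$ and $\eta$, the constraint $|u-u^*(t)|\le r$ is inactive, so $(z,u)$ is stationary. Uniqueness and continuity follow from (a).

The right side of (7) is Lipschitz in $z$. By (6) and Gronwall's inequality, the solution stays within $c(\sigma+\sqrt\eta)$ of $z^*$. For small $\sigma$ and $\eta$ this proves all of (c) except the second bound in (8).

To prove that bound, let $(\delta x,\delta\lambda,\delta u)$ be the difference of two solutions, and put $b=|\delta\lambda(1)|$. Then
$$\begin{aligned}\delta\dot x&=A\delta x+B\delta u+e_1,\\ -\delta\dot\lambda&=Q\delta x+S\delta u+A^T\delta\lambda+e_2,\\ 0&\ge\delta u\cdot(S^T\delta x+R\delta u+B^T\delta\lambda+e_3),\end{aligned}$$
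where $|e_j|\le cr(|\delta z|+|\delta u|)$. Gronwall's inequality, applied to the state and costate equations, gives
$$\|\delta x\|_{L^\infty}\le c\|\delta u\|_{L^2},\qquad\|\delta\lambda\|_{L^\infty}\le c(\|\delta u\|_{L^2}+b).$$
The three relations above imply
$$\frac d{dt}(\delta\lambda\cdot\delta x)\le-\big(\delta x^TQ\delta x+2\delta x^TS\delta u+\delta u^TR\delta u\big)+cr(|\delta z|+|\delta u|)^2 .$$
Moreover, $\delta x$ is within $cr(\|\delta u\|_{L^2}+b)$ of the function $y$ associated with $v=\delta u$ in (5). Integrating, we obtain
$$\alpha\|\delta u\|_{L^2}^2\le cb\|\delta u\|_{L^2}+cr\big(\|\delta u\|_{L^2}^2+b^2\big).$$
For small $r$ this yields $\|\delta u\|_{L^2}\le cb$, and (8) follows.

By (8), the continuous map $p\mapsto\lambda(1;p)$ satisfies $|\lambda(1;p)-\lambda(1;p')|\ge|p-p'|/\gamma$. By invariance of domain, its range contains the open ball of radius $\sigma/\gamma$ about $\lambda(1;p^*)$. Since $|\lambda(1;p^*)|\le c\sqrt\eta$, the range contains zero when $\eta$ is small.

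Finally, if $\|u-u^*\|_{L^\infty}\le r$, then $J''(u)$ is the quadratic form in (5) with all five matrices changed by $O(r)$. Hence $J$ is strictly convex on this ball for small $r$, and (4) implies the last assertion of (d). ∎

We now fix a sufficiently small $\eta>0$. By (a), the functions $u_U$ and $\dot z_U$ are Lipschitz continuous, uniformly for $U\in\mathcal U$.

## 4. A second-order method.

Let $h=1/N$ and $t_i=ih$. Given $p$ with $|p-p^*|\le\sigma$, put $z_0=(a,p)$, and choose $u_0\in U$ within $h^2$ of $\kappa_U(0,z_0)$. By Lemma 1(a), such a point is produced by $O(\log N)$ projected gradient steps for $H(z_0,\cdot)$, starting from $u^*(0)$ with a small fixed step size.

For $i=0,\dots,N-1$, evaluate
$$F_i=F(z_i,u_i),\qquad R_i=H_{uu}(z_i,u_i),\qquad b_i=H_u(z_i+hF_i,u_i).$$
Let $P_i$ be the projection onto $U$ in the norm $(v^TR_iv)^{1/2}$. One step of the method is
$$u_{i+1}=P_i(u_i-R_i^{-1}b_i),\qquad d_i=u_{i+1}-u_i,\qquad\nu_{i+1}=-b_i-R_id_i, \tag{9}$$
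$$\theta_i=\frac{\nu_{i+1}\cdot d_i+\frac12d_i^TR_id_i}{(\nu_{i+1}-\nu_i)\cdot d_i+d_i^TR_id_i}, \tag{10}$$
$$z_{i+1}=z_i+hF\big(z_i+\tfrac h2F_i,\ u_i+\theta_id_i\big). \tag{11}$$
If $i=0$ or $d_i=0$, we take $\theta_i=1/2$ instead of (10). The vector $\nu_{i+1}$ belongs to the outward normal cone of $U$ at $u_{i+1}$, so $0<\theta_i<1$. When the constraint is inactive at both ends of the step, $\theta_i=1/2$. We write $z_i=(x_i,\lambda_i)$.

THEOREM 2. *Let $k=2$ if $m=2$, and $k=1$ if $m\ge3$. There is $N_0$ such that, for all $N\ge N_0$, $U\in\mathcal U$ and $|p-p^*|\le\sigma$, the method is well defined and*
$$\max_{0\le i\le N}|z_i-z(t_i;p)|\le ch^k, \tag{12}$$
$$\max_{0\le i\le N}\big(|z_i-z_U(t_i)|+|u_i-u_U(t_i)|\big)\le c\,(h^k+|\lambda_N|). \tag{13}$$
*A vector $p$ for which $|\lambda_N|\le ch^k$ can be found with $O(N)$ projections onto $U$.*

*Proof.* We write $\kappa=\kappa_U$. We first show by induction that
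$$|z_i-z^*(t_i)|\le\tfrac34r_1,\qquad|u_i-\kappa(t_i,z_i)|\le h. \tag{14}$$
This holds for $i=0$. Suppose it holds up to index $i$. Then $R_i$ is uniformly positive definite, and a pair $(z,u)$ is stationary exactly when
$$u=P_i\big(u-R_i^{-1}H_u(z,u)\big). \tag{15}$$

Put $\hat z=z_i+hF_i$ and $\hat u=\kappa(t_{i+1},\hat z)$. Lemma 1(a) gives $\hat u-u_i=O(h)$, so
$$H_u(\hat z,\hat u)=b_i+R_i(\hat u-u_i)+O(h^2).$$
Since $P_i$ is uniformly Lipschitz, comparison of (9) with (15) gives $u_{i+1}=\hat u+O(h^2)$. Hence $d_i=O(h)$, and $z_{i+1}=\hat z+O(h^2)$ by (11). Consequently
$$u_{i+1}=\kappa(t_{i+1},z_{i+1})+O(h^2),\qquad\nu_{i+1}=-H_u(z_{i+1},u_{i+1})+O(h^2). \tag{16}$$

Consider the solution of (7) that equals $z_i$ at $t_i$. For $0\le s\le1$, let $\zeta(s)$ be its value at $t_i+sh$, and put $v(s)=\kappa(t_i+sh,\zeta(s))$. Then
$$v(s)=u_i+O(h),\qquad \zeta(s)=z_i+shF_i+O(h^2).$$
Expand $F$ about $(z_i,u_i)$ in both (7) and (11). The terms containing $F_z$ agree up to $O(h^3)$, so the local error satisfies
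$$\ell_i:=|\zeta(1)-z_{i+1}|\le ch\Big|\int_0^1v(s)\,ds-u_i-\theta_id_i\Big|+ch^3. \tag{17}$$
In particular $\ell_i=O(h^2)$. Because (7) has a Lipschitz right side,
$$|z_{i+1}-z(t_{i+1};p)|\le c\sum_{j=0}^i\ell_j\le ch. \tag{18}$$
For small $h$, (16), (18) and Lemma 1(c) give (14) at index $i+1$. This completes the induction and proves (12) with $k=1$.

Now let $m=2$. We show that $\sum\ell_i=O(h^2)$. Define $F_N$ and $R_N$ by the same formulas as before, and put
$$w_i=-R_i^{-1}H_{uz}(z_i,u_i)F_i .$$
The $w_i$ are bounded, and $w_{i+1}-w_i$ and $R_{i+1}-R_i$ are $O(h)$. Fix $1\le i<N$, and set
$$q_0=u_i+R_i^{-1}\nu_i,\qquad q_1=u_{i+1}+R_i^{-1}\nu_{i+1}=u_i-R_i^{-1}b_i,\qquad e=q_1-q_0 .$$
Since $\nu_i$ and $\nu_{i+1}$ are normal vectors, $P_i(q_0)=u_i$ and $P_i(q_1)=u_{i+1}$. By (16) at the preceding step and Taylor's formula,
$$e=hw_i+O(h^2),\qquad v(s)-R_i^{-1}H_u(\zeta(s),v(s))=q_0+shw_i+O(h^2).$$
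It follows from (15) that
$$v(s)=P_i(q_0+se)+O(h^2). \tag{19}$$

For a symmetric positive definite matrix $M$, define
$$W(M,w,\nu)=|M^{1/2}w|\;\angle(M^{1/2}w,M^{-1/2}\nu).$$
We apply Theorem 1 to the set $R_i^{1/2}U$ and the points $R_i^{1/2}q_0$ and $R_i^{1/2}q_1$. The weight (1) becomes (10), and we obtain
$$\Big|R_i^{1/2}\Big(\int_0^1P_i(q_0+se)\,ds-u_i-\theta_id_i\Big)\Big|\le2\big(W(R_i,e,\nu_i)-W(R_i,e,\nu_{i+1})\big). \tag{20}$$

The function $W$ is positively homogeneous in $w$. For bounded $w$, and $M$ in a compact set of positive definite matrices, it is Lipschitz in $(M,w)$ *uniformly in $\nu$*. This is clear for $\nu=0$. For $\nu\ne0$, use the triangle inequality for angles and the bound $\angle(y,y')\le\pi|y-y'|/|y|$, valid for $y\neq0$. For nonzero $\xi,\xi'$ they give
$$\big|\,|y|\angle(y,\xi)-|y'|\angle(y',\xi')\,\big|\le2\pi|y-y'|+\pi|y|\frac{|\xi-\xi'|}{|\xi|}.$$
When $\xi=M^{-1/2}\nu$ and $\xi'=M'^{-1/2}\nu$, the last quotient is at most $c|M-M'|$, which proves the claim.

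Put $W_i=W(R_i,w_i,\nu_i)$, so that $0\le W_i\le c$. By the properties just noted, the right side of (20) equals $2h(W_i-W_{i+1})+O(h^2)$. Its sum over $1\le i<N$ is therefore $O(h)$. Together with (17), (19) and $\ell_0=O(h^2)$, this gives $\sum\ell_i=O(h^2)$. The first inequality in (18) now proves (12) with $k=2$.

By (8) and (12),
$$\|z(\cdot\,;p)-z_U\|_{L^\infty}\le\gamma|\lambda(1;p)|\le c(h^k+|\lambda_N|).$$
Combining this with (12), (16) and Lemma 1(a) gives (13).

It remains to find $p$. Let $K$ be the constant in (12), and put
$$L=\max\{\sigma N_0^k,\ 2^k\gamma(\gamma+2K)\}.$$
We use meshes with $N'=N_0,2N_0,4N_0,\dots$ steps. Suppose we know a ball of radius $L(N')^{-k}$ containing $p_U$, as we do for $N'=N_0$. Its intersection with $\{|p-p^*|\le\sigma\}$ has an $(N')^{-k}$-net of at most $(2L+1)^n$ points. Run the method from each net point, and select the point $p$ with the smallest $|\lambda_{N'}|$. By (8) and (12),
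$$|\lambda_{N'}|\le(\gamma+K)(N')^{-k},\qquad|p-p_U|\le\gamma(\gamma+2K)(N')^{-k}\le L(2N')^{-k}.$$
This provides the ball for the next mesh. We stop at the first $N'\ge N$. The total number of projections is $O(N)$. The final point satisfies $|p-p_U|\le ch^k$, so $|\lambda_N|\le ch^k$ by (8) and (12). ∎

## 5. Lower bounds.

We now assume that the reference control moves along a curved, strictly active part of the boundary:

**(B)** For some $t_0\in(0,1)$, the set $U^*$ is described near $u^*(t_0)$ by an inequality $\Gamma(u)\le0$, where $\Gamma$ is $C^2$ with nonzero gradient and positive definite Hessian. Moreover, $H_u(z^*(t_0),u^*(t_0))\ne0$ and $\dot u^*(t_0)\ne0$.

The proof below shows that the other conditions in (B) make $u^*$ continuously differentiable near $t_0$. Let $T$ be the tangent space of the boundary at $u^*(t_0)$. The stronger lower bound also uses:

**(R)** The restriction of $F_u(z^*(t_0),u^*(t_0))$ to $T$ has rank at least two.

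Condition (R) holds whenever $m\ge3$ and the columns of $B(t_0)$ are linearly independent. This is the sense in which the controls act independently.

THEOREM 3. *If* (B) *holds, there is $c_1>0$ with the following property. For every $N\ge1$ and every choice of $N$ points in $U^*$, there is a set $V\in\mathcal U$, contained in $U^*$ and coinciding with $U^*$ near each chosen point, such that*
$$\|u_V-u^*\|_{L^\infty}\ge c_1N^{-1},\qquad\|z_V-z^*\|_{L^\infty}\ge c_1N^{-2}.$$
*If* (R) *also holds, the second bound can be replaced by*
$$\|z_V-z^*\|_{L^\infty}\ge c_1N^{-1}.$$

*Proof.* Let $\mathcal N$ be an open ball about $u^*(t_0)$ on which $\Gamma$ describes $U^*$ and has a uniformly positive definite Hessian. Consider the following equations for $(v,\mu)$, with parameters $t\in I$, $\xi\in\mathbb R^m$ and $\omega\in\mathbb R$:
$$H_u(z^*(t),v)+\mu(\nabla\Gamma(v)+\xi)=0,\qquad\Gamma(v)+\omega=0. \tag{21}$$
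At $(t_0,0,0)$ they have a solution $(u^*(t_0),\mu_0)$ with $\mu_0>0$. The matrix $M=R(t_0)+\mu_0\nabla^2\Gamma(u^*(t_0))$ is positive definite and $\nabla\Gamma\ne0$, so the Jacobian in $(v,\mu)$ is invertible. Hence (21) has a locally unique $C^1$ solution, whose first component we denote by $Y(t,\xi,\omega)$. By Lemma 1(b), $Y(t,0,0)=u^*(t)$. Put $e=\dot u^*(t_0)\in T$.

The linearization of (21) in $\xi$ is
$$M\,\delta v+\delta\mu\,\nabla\Gamma+\mu_0\,\delta\xi=0,\qquad\delta v\in T .$$
Thus $Y_\xi(t_0,0,0)$ has range $T$, and the matrix
$$E=F_u(z^*(t_0),u^*(t_0))\,Y_\xi(t_0,0,0)$$
has the rank appearing in (R). This rank is never zero. Otherwise $H_{zu}$ would vanish on $T$, and differentiating (21) in $t$ and multiplying by $e^T$ would give $e^TMe=0$.

Choose $w\perp e$ with $|w|=1/2$, and with $Ew\ne0$ if that is possible. It is possible under (R). If it is not possible, then $Ee\ne0$.

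Let $\chi(y)=\exp(-1/(1-|y|^2))$ for $|y|<1$, and $\chi(y)=0$ otherwise. Then $\nabla\chi(y)=-\chi_1(|y|)y$, where $\chi_1$ is positive on $[0,1)$ and zero elsewhere. Put $l=4/|e|$ and
$$\Phi(s)=\int_{-l}^sE\,\nabla\chi(s'e-w)\,ds',\qquad|s|\le l .$$
Since $Ee$ and $Ew$ are not both zero, $\Phi$ is not identically zero. Since $|se-w|$ is even in $s$, the vector $\Phi(l)$ is a positive multiple of $Ew$.

We next construct $V$. Let $\varepsilon>0$ be small. In the rest of the proof, $c$ is independent of $\varepsilon$, and $o(1)$ denotes a quantity tending to zero with $\varepsilon$, uniformly in $N$, in $t$, and in the chosen points.

Put $\rho=\varepsilon/(4lN)$. Divide $I_0=[t_0,t_0+\varepsilon]$ into $2N$ intervals $I_1,\dots,I_{2N}$ of length $2l\rho$, with midpoints $s_j$. Let $D_j$ be the closed ball of radius $\rho$ centered at $a_j=u^*(s_j)+\rho w$. For small $\varepsilon$,
$$|u^*(t)-u^*(t')|\ge\tfrac34|e|\,|t-t'|\qquad\text{on } I_0 .$$
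Hence the $D_j$ are disjoint subsets of $\mathcal N$, and $u^*(t)\notin D_j$ for $t\in I_0\setminus I_j$. Select a set $\mathcal J$ of $N$ indices whose balls contain none of the chosen points. Define
$$\psi(u)=\varepsilon\rho^2\sum_{j\in\mathcal J}\chi\Big(\frac{u-a_j}\rho\Big),\qquad V=U^*\setminus\{u\in\mathcal N:\Gamma(u)+\psi(u)>0\}.$$
Then
$$0\le\psi\le c\varepsilon\rho^2,\qquad|\nabla\psi|\le c\varepsilon\rho,\qquad|\nabla^2\psi|\le c\varepsilon. \tag{22}$$
The set $V$ is closed, and it agrees with $U^*$ outside the selected balls.

For small $\varepsilon$, the function $\Gamma+\psi$ is convex on $\mathcal N$. Suppose a segment with ends in $V$ leaves $V$. It remains in $U^*$, so a maximal open subsegment outside $V$ has its ends in $V\cap\operatorname{supp}\psi\subset\mathcal N$. The function $\Gamma+\psi$ would be nonpositive at these ends and positive between them, which is impossible. Thus $V$ is convex.

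Fix a point of $\mathcal N$ at which $\Gamma<0$. By convexity and (22), moving any point of $U^*\setminus V$ toward it by a distance $O(\varepsilon\rho^2)$ produces a point of $V$. Hence $d_H(V,U^*)\le c\varepsilon\rho^2$, and $V\in\mathcal U$ for small $\varepsilon$.

For $t\in I_0$, put $v(t)=\kappa_V(t,z^*(t))$. By (6), $v(t)=u^*(t_0)+o(1)$, so $H_u(z^*(t),v(t))\ne0$ and $v(t)$ lies on the boundary of $V$. It therefore satisfies (21) with $\xi=\nabla\psi(v(t))$, $\omega=\psi(v(t))$ and $\mu=\mu_0+o(1)$. By local uniqueness,
$$v(t)=Y\big(t,\nabla\psi(v(t)),\psi(v(t))\big).$$
Using (22), we get first $v-u^*=O(\varepsilon\rho)$, and then $\nabla\psi(v)=\nabla\psi(u^*)+O(\varepsilon^2\rho)$. Since $Y$ and $F$ are $C^1$,
$$G(t):=F(z^*(t),v(t))-F(z^*(t),u^*(t))=E\,\nabla\psi(u^*(t))+\varepsilon\rho\,o(1).$$
For $|s|\le l$ we have $(u^*(s_j+\rho s)-a_j)/\rho=se-w+o(1)$. Therefore
$$G(s_j+\rho s)=\begin{cases}\varepsilon\rho\,\big(\Phi'(s)+o(1)\big),&j\in\mathcal J,\\ \varepsilon\rho\,o(1),&j\notin\mathcal J.\end{cases} \tag{23}$$

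Let $D=\|z_V-z^*\|_{L^\infty}$. By Lemma 1(a), $u_V-v=O(D)$, so $\dot z_V-\dot z^*=G+O(D)$ on $I_0$. Hence
$$\Big|\int_{I'}G(t)\,dt\Big|\le cD\qquad\text{for every interval } I'\subset I_0. \tag{24}$$
Take $I'=[s_j-\rho l,\ s_j+\rho s]$, where $j\in\mathcal J$ and $s$ is a fixed number with $\Phi(s)\ne0$. Then (23) and (24) give
$$cD\ge\varepsilon\rho^2\big(|\Phi(s)|-o(1)\big).$$
Under (R) we have $\Phi(l)\ne0$. Taking $I'=I_0$, which has length $4lN\rho$, gives
$$cD\ge N\varepsilon\rho^2\big(|\Phi(l)|-o(1)\big).$$

Finally, the state and costate equations imply $D\le c\|u_V-u^*\|_{L^\infty}$. Thus $|G|\le c|v-u^*|\le c\|u_V-u^*\|_{L^\infty}$, and (23) gives
$$c\|u_V-u^*\|_{L^\infty}\ge\varepsilon\rho\big(\max|\Phi'|-o(1)\big).$$
Fix a sufficiently small $\varepsilon$. Since $\rho=\varepsilon/(4lN)$, these three inequalities prove the theorem. ∎

The perturbation $\psi$ is $C^\infty$ and can be made as small as we wish in the $C^2$ norm. The lower bounds therefore persist for sets whose curvatures are close to those of $U^*$.

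Theorem 3 applies to every discretization in which the set enters only through $N$ constraints of the form $u_j\in U$, even if the mesh is optimized together with the controls. Choose as the $N$ points the control values of a local or global discrete minimizer for $U^*$. This minimizer is also one for $V$. Under (B) and (R), the same discrete solution thus serves two problems whose solutions are at least $c_1/N$ apart.

We can also allow adaptive algorithms. A *query* specifies a real function on $\mathbb R^m$, not necessarily convex, that has a unique minimizer over $U$. The answer is that minimizer. Projections are queries, and a projection also provides a membership test and a separating hyperplane.

A deterministic algorithm may use complete knowledge of $f$, $g$, $a$, the reference solution and the family $\mathcal U$, and it may perform unlimited computation. It learns about $U$ through at most $N$ queries, each depending on the earlier answers, and returns a function $\tilde z_U$. Let
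$$\mathcal E(N)=\inf_{\text{algorithms}}\ \sup_{U\in\mathcal U}\|\tilde z_U-z_U\|_{L^\infty}.$$

THEOREM 4. *Assume the hypotheses of Section 3 and condition* (B). *As $N\to\infty$,*
$$\mathcal E(N)=\Theta(N^{-2})\ \text{ if } m=2,\qquad\qquad\mathcal E(N)=\Theta(N^{-1})\ \text{ if (R) holds}.$$
*Both orders are attained by the method of Section 4, whose only queries are projections in Euclidean norms.*

*Proof.* For the upper bounds, apply Theorem 2 with a number of steps proportional to $N$, and interpolate the $z_i$ linearly. The interpolation adds an error $O(N^{-2})$ because $\dot z_U$ is uniformly Lipschitz.

For the lower bounds, run any algorithm on $U^*$ and apply Theorem 3 to the answers it receives. Each answer belongs to $V\subset U^*$, so it is also the unique minimizer of the same function over $V$. By induction, the algorithm makes the same queries and returns the same function for both sets. Its error on one of them is at least $\frac12\|z_V-z^*\|_{L^\infty}$. ∎

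*Example.* Let $\Omega$ be the generator of rotations in the first two coordinates of $\mathbb R^m$. Consider the linear-quadratic problem with state $(x,y)\in\mathbb R^{2m}$:
$$\begin{aligned}&\text{minimize }\tfrac12\int_I|u-y|^2\,dt\\ &\text{subject to }\dot x=u,\quad\dot y=\Omega y,\quad u(t)\in U,\quad x(0)=0,\quad y(0)=(2,0,\dots,0).\end{aligned}$$
For every $U$, the unique global minimizer is the pointwise projection of $y$ onto $U$. Take $U^*$ to be the unit ball, so that $u^*(t)=(\cos t,\sin t,0,\dots,0)$. Coercivity holds with $\alpha=1$, condition (B) holds, and (R) holds when $m\ge3$.

The costate of $x$ is zero. The costate of $y$ solves a linear equation forced by $\dot x-y$. Integration by parts therefore gives $\|\lambda_V-\lambda^*\|_{L^\infty}\le c\|x_V-x^*\|_{L^\infty}$, and the lower bounds hold for the state alone. For this problem, the best worst-case order is two when $m=2$ and one when $m\ge3$, even if $U$ is restricted to $C^\infty$ convex bodies in a fixed, arbitrarily small $C^2$ neighborhood of the ball.
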